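# An Exact Indexability Criterion for Finite Horizon and Streaming Restless Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming Bandits are restless bandits whose partially observed two-state arms stay for a finite lifetime. Mate, Biswas, Siebenbrunner, Ghosh and Tambe state that such arms are indexable whenever threshold policies are optimal. We replace this statement by an exact criterion. Let $\alpha$ and $\delta$ be the second eigenvalues of the active and passive transition matrices. (1) We show that threshold policies are always optimal but that indexability can fail, so the earlier statement is false. (2) Under total reward and for $T\ge3$, we prove that all arms with given $\alpha,\delta$ are indexable up to residual lifetime $T$ if and only if $\alpha=\delta$ or $\alpha\ge\delta+\delta^2+\dots+\delta^{T-1}$. Sufficiency holds for every discount factor. (3) We give conditions for individual arms outside this region. In particular, for discount factors up to $0.65$, every arm is indexable at all beliefs that follow a pull. (4) We prove a quantitative form of index decay without assuming indexability.

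## 1 Introduction

A health worker who monitors medication adherence can contact only a few patients each day. A contact reveals whether the patient is adhering and makes future adherence more likely. This is commonly modelled as a restless multi-armed bandit (RMAB) with one arm per patient, and solved by ranking the arms by their Whittle indices [1]. The ranking presupposes *indexability*: a larger subsidy for leaving an arm alone must never turn resting into a suboptimal action.

Patients join and leave such programs, and Mate et al. [2] introduced Streaming Bandits to capture this. Their Theorem 2 states that a streaming arm is indexable if a forward or reverse threshold policy is optimal for every subsidy. Their Theorem 3 assumes indexability and shows that the index is smallest at residual lifetimes $0$ and $1$.

Our **contribution** is to determine when indexability is actually guaranteed. Every arm satisfies the threshold hypothesis, yet both forward and reverse arms can be non-indexable. Put $\alpha=P^a_{11}-P^a_{01}$ and $\delta=P^p_{11}-P^p_{01}$. Under the total reward criterion of [2], our main result (Theorem 2) says that these two numbers guarantee indexability up to residual lifetime $T\ge3$ exactly when
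$$\alpha=\delta\qquad\text{or}\qquad \alpha\ge\delta+\delta^2+\dots+\delta^{T-1}.$$
We also give guarantees for arms outside this region, and we remove the indexability assumption from index decay.

## 2 Related work

Whittle [1] introduced indexability and related it to the expected passive time. Liu and Zhao [3] used this relation for two-state arms with action-independent transitions, and Niño-Mora [4] developed it into a theory of marginal workloads. Our Lemma 2(a) is a version of this standard argument.

The arms of [2] are the Collapsing Bandits of [5]. For the infinite horizon, [5] derives indexability from threshold optimality and gives sufficient conditions for the latter. It also observes that convexity makes the active set an interval, which we use in Lemma 1. Later work establishes indexability for an adherence model with resets [6] and, under further conditions, for three-state discounted arms [7]. Liu and Jia [8] give a non-indexable arm with three hidden states. For general arms, a discount factor below $1/2$ suffices [9, 10]. None of these results decides the undiscounted finite-lifetime case.

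For finite horizons, Li and Varakantham [11] revisit index decay. Ghosh et al. [12] show that the Whittle policy can perform poorly even on indexable instances. Our subject is the prior question of whether the index exists.

## 3 Streaming bandits

We use the model of [2]. Arms arrive over time and have known lifetimes, and the planner pulls a limited number of them in each step. An arm has a hidden state in $\{0,1\}$, which is also its reward. A pull reveals the state, which then moves according to $P^a$. A resting arm is not observed and moves according to $P^p$. Every arm satisfies the natural constraints
$$P^a_{01}>P^p_{01},\qquad P^a_{11}>P^p_{11},\qquad P^a_{11}>P^a_{01},\qquad P^p_{11}>P^p_{01}.$$
Thus $\alpha,\delta\in(0,1)$. We write $\gamma=|\alpha-\delta|$.

The belief $b\in[0,1]$ is the probability of state $1$, and an arm may arrive with any belief. The myopic gain of a pull is
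$$\Delta b=b(P^a_{11}-P^p_{11})+(1-b)(P^a_{01}-P^p_{01})>0.$$
The discount factor is $\beta\in(0,1]$, with $\beta=1$ giving total reward.

## 4 Methodology

For a passive subsidy $m$ and residual lifetime $t\ge0$, let
$$V^p_{m,t}(b)=b+m+\beta V_{m,t-1}\big(bP^p_{11}+(1-b)P^p_{01}\big),$$
$$V^a_{m,t}(b)=b+\beta bV_{m,t-1}(P^a_{11})+\beta(1-b)V_{m,t-1}(P^a_{01}),$$
where $V_{m,t}=\max\{V^p_{m,t},V^a_{m,t}\}$ and $V_{m,-1}=0$. By induction, $V_{m,t}$ is convex in $b$. Write $\Phi_t=V^a_{m,t}-V^p_{m,t}$, and call a belief with $\Phi_t=0$ a *tie*.

**Definition 1.** An arm is *indexable at* $(b,t)$ if $\Phi_t(b)\le0$ at one subsidy implies $\Phi_t(b)\le0$ at all larger subsidies. It is *$T$-indexable* if this holds for all $b\in[0,1]$ and $t\le T$.

We describe a belief by the probability $x$ of the state in which a pull helps more:

| | $x$ | $q$ | $u$ | $v$ |
|---|---|---|---|---|
| reverse arm ($\alpha\ge\delta$) | $b$ | $P^p_{01}$ | $P^a_{01}$ | $P^a_{11}$ |
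| forward arm ($\alpha<\delta$) | $1-b$ | $P^p_{10}$ | $P^a_{10}$ | $P^a_{00}$ |

Resting sends $x$ to $\tau x=q+\delta x$, a map with fixed point $x^*=q/(1-\delta)\le1$. A pull sends $x$ to $v=u+\alpha$ with probability $x$, and to $u$ otherwise. The myopic gain is $g(x)=g_0+\gamma x$, where $g_0=|u-q|>0$.

The value of never pulling is affine in $b$ with slope $\sigma_t=\sum_{i=0}^t(\beta\delta)^i$. Subtract it from $V_{m,t}$ and $V^a_{m,t}$, and call the results $U_t$ and $A_t$. With $c_t=\beta\sigma_{t-1}$, $c_0=0$ and $U_{-1}=0$,
$$A_t(x)=c_tg(x)-m+\beta\big[(1-x)U_{t-1}(u)+xU_{t-1}(v)\big],\tag{1}$$
$$U_t(x)=\max\{A_t(x),\beta U_{t-1}(\tau x)\}=\max\Big\{0,\max_{0\le j\le t}\beta^jA_{t-j}(\tau^jx)\Big\},\tag{2}$$
and $\Phi_t(x)=A_t(x)-\beta U_{t-1}(\tau x)$.

Subsection 4.1 reduces indexability to counting pulls at ties. Subsections 4.2 and 4.3 prove the two directions of the criterion. Subsection 4.4 treats arms outside it, and Subsection 4.5 treats index decay.

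### 4.1 Threshold structure and ties

**Lemma 1.** *For every arm, subsidy and residual lifetime:*

*(a) $A_t(x)$ and $U_t(x)$ are nondecreasing in $x$ and in $t$.*

*(b) For $x\ge x^*$, we have $\Phi_t(x)>0$ if and only if $A_t(x)>0$.*

*(c) If $\Phi_t(x)>0$, then $\Phi_t>0$ on $[x,1]$.*

*Hence a threshold policy is optimal. The same is true for the infinite horizon when $\beta<1$.*

*Proof.* Part (a) follows from (1) and (2) by induction.

For any $x$, $\Phi_t(x)>0$ implies $A_t(x)>0$. If $x\ge x^*$ and $j\ge1$, then $\tau^jx\le x$ and $c_{t-j}<c_t$, so $A_{t-j}(\tau^jx)<A_t(x)$. With (2), this gives (b).

If $\Phi_t(x)>0$, then $A_t(1)\ge A_t(x)>0$, so $\Phi_t(1)>0$ by (b). Since $\Phi_t$ is concave, (c) follows.

For $\beta<1$, $\Phi_t$ converges uniformly to the infinite horizon advantage $\Phi_\infty$. By (c), $\Phi_\infty(x)>0$ implies $\Phi_\infty\ge0$ on $[x,1]$. ∎

From now on, *the policy* pulls exactly when $\Phi_t>0$. Let $N_t(x)$ be its expected discounted number of pulls, with $N_{-1}=0$. If the first action is forced to be a pull, this number becomes
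$$M_t(x)=1+\beta\big[(1-x)N_{t-1}(u)+xN_{t-1}(v)\big].$$
Let $I=[y,1]$ with $0\le y\le\min\{u,x^*\}$, so that beliefs in $I$ stay in $I$. Consider the condition
$$M_t(x)\ge\beta N_{t-1}(\tau x)\quad\text{for every $m$ and every }x\in I\text{ with }\Phi_t(x)=0.\tag{$C_t$}$$

**Lemma 2.** *Suppose $(C_t)$ holds for all $t<T$.*

*(a) For $t<T$, the arm is indexable at $(x,t)$ for all $x\in I$, and $N_t$ is nondecreasing on $I$.*

*(b) A tie $x$ can violate $(C_T)$ only if $T\ge3$, $m>0$, $N_{T-1}(\tau x)>0$ and $u<\tau x<x^*$.*

*Proof.* (a) All values are continuous and piecewise affine in $m$. We show by induction that the right derivative of $U_t(x)$ is $-N_t(x)$. The two branches of (2) have right derivatives $-M_t(x)$ and $-\beta N_{t-1}(\tau x)$. At a tie the second is at least the first by $(C_t)$, and the policy rests, as required.

Thus $\Phi_t(x)$ has a nonpositive right derivative in $m$ at each of its zeros. It therefore cannot pass from nonpositive to positive values.

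By induction, $M_t$ and $\beta N_{t-1}\circ\tau$ are nondecreasing on $I$. By Lemma 1(c), $N_t$ switches from the second to the first at most once, at a tie. The jump there is nonnegative by $(C_t)$.

(b) A violation needs $\beta N_{T-1}(\tau x)>1$, so $T\ge1$. Theorem 4 below, whose proof uses only the definitions, then gives $m>0$. Hence $N_0=0$ and $N_1\le1$, which forces $T\ge3$.

Since a later pull occurs, $A_T(x)=\beta U_{T-1}(\tau x)>0$. So $x<x^*$ by Lemma 1(b). Finally, $\tau x\le u$ would give $M_T(x)\ge1+\beta N_{T-1}(u)>\beta N_{T-1}(\tau x)$. ∎

### 4.2 Conditions for indexability of streaming bandits

Throughout this subsection, $T\ge3$ and
$$\alpha\ge\delta\sum_{i=0}^{T-2}(\beta\delta)^i,\qquad\text{equivalently}\qquad 1+\beta\alpha\ge\sigma_{T-1}.\tag{3}$$
The arm is therefore a reverse arm, and $\gamma\ge\beta\delta^2$.

At a tie, pulling and waiting have equal value when each pull costs $m$. We keep both plans fixed and find a higher price $\mu$ at which waiting is at least as good. It follows that waiting uses no more pulls.

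**Setting.** Take $I=[0,1]$ and assume $(C_t)$ for all $t<T$. Fix $m$ and a tie $x$ with the properties in Lemma 2(b). Starting from $(x,T)$, the policy first pulls after $j\ge1$ rests, at residual lifetime $r=T-j$. We must show that
$$M_T(x)\ge\beta^jM_r(\tau^jx).\tag{4}$$
Put $\xi=g_0/\delta$, so that $\tau\xi=u$. From $u<\tau x<x^*\le\tau1<v$ we get
$$0<\xi<x,\qquad \xi<u\le1-\alpha,\qquad g(z)=\alpha z-\delta(z-\xi).$$
Lemma 1 gives two facts about the policy.

* **(F1)** There is $t_0\in[1,r]$ such that $v$ is pulled exactly at residual lifetimes $t\ge t_0$. For $t<t_0$, no belief in $[0,v]$ is pulled. Indeed, $v>x^*$ is pulled exactly when $A_t(v)>0$, and $v>\tau^jx$. Note also that $\tau$ maps $[0,v]$ into itself.
* **(F2)** For $0\le i<j$, the policy started from $(u,r+i)$ rests for at least $i$ steps. Indeed, $u<\tau x\le\tau^{j-i}x$, so its belief stays below the resting trajectory from $(x,T)$.

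**Repricing.** Put $\sigma=1/(1-\beta\delta)$ and $\Gamma=\gamma\sigma$. For $\varepsilon\ge0$, let
$$\mu=\beta\sigma g_0+\Gamma+\varepsilon .$$
Since $A_r$ is positive somewhere, (1) and (2) give $m<c_rg(1)<\mu$.

Let $Z_t(z)=-\sigma\beta^{t+1}\tau^{t+1}z$. Then $Z_t=\beta Z_{t-1}\circ\tau$, and the slope of $Z_t$ is
$$\zeta_t=-\sigma(\beta\delta)^{t+1}=\sigma_t-\sigma .$$
Define
$$W_t=U_t-(\mu-m)N_t+Z_t,\qquad B_t=A_t-(\mu-m)M_t+Z_t.$$
Where the policy rests, $W_t(z)=\beta W_{t-1}(\tau z)$. Where it pulls, $W_t(z)=B_t(z)$. Since $u+\alpha z=\tau z+g(z)$ and $c_t-\beta\zeta_{t-1}=\beta\sigma$, equation (1) becomes
$$B_t(z)=\beta\Gamma z-\Gamma-\varepsilon+\beta\big[(1-z)W_{t-1}(u)+zW_{t-1}(v)\big].\tag{5}$$
Moreover, $W_t-Z_t$ is an expected discounted sum over the pulls of the policy. A pull at belief $z$ and residual lifetime $s$ contributes
$$c_sg(z)-\mu\le-\Gamma(1-z)\le0.\tag{6}$$

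Let $\kappa_t$ be the slope of the affine function $B_t$, and put $\omega_t=W_t(u)-\beta W_{t-1}(u)$. For $t\ge t_0$ we have $W_t(v)=B_t(0)+v\kappa_t$, so (5) gives
$$\kappa_{t+1}=\beta(v\kappa_t-\omega_t-\varepsilon).\tag{7}$$
Write $\zeta=\zeta_{T-1}<0$. By (F1) and (3),
$$\kappa_{t_0}=c_{t_0}\gamma+\zeta_{t_0}\ge\beta\gamma+\zeta_1=1+\beta\alpha-\sigma\ge\zeta.\tag{8}$$

**Lemma 3 (Comparison).** *Inequality (4) holds if, for some $\varepsilon\ge0$,*
$$\varepsilon\ge\max\{(\gamma+\xi)\kappa_r,\ -(1-\alpha-\xi)\kappa_r\},\tag{9}$$
$$W_r(z)\le\beta W_{r-1}(u)+\kappa_r(z-\xi)\quad\text{for all }z\in[u,v].\tag{10}$$

*Proof.* Write $\kappa=\kappa_r$ and $F_i(z)=\beta^{-i}B_{r+i}(z)-B_r(\tau^iz)$, so that $F_0=0$. By (5), the right side of (10) equals $B_r(z)+\Gamma+\varepsilon-\kappa\xi$. For $i<j$, facts (F2) and (F1) therefore give
$$\beta^{-i}W_{r+i}(u)=W_r(\tau^iu)\le B_r(\tau^iu)+\Gamma+\varepsilon-\kappa\xi,$$
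$$\beta^{-i}W_{r+i}(v)=B_r(\tau^iv)+F_i(v).$$
For $z\in[0,1]$ we also have
$$\beta^{-i-1}(\beta\Gamma z-\Gamma-\varepsilon)\le\Gamma z-\Gamma-\varepsilon,\qquad (1-z)\tau^iu+z\tau^iv-\tau^{i+1}z=\delta^ig(z).$$
Substituting these into (5) yields
$$F_{i+1}(z)\le-\varepsilon z+\kappa\big[\delta^ig(z)-(1-z)\xi\big]+zF_i(v).\tag{11}$$

Suppose $\kappa\ge0$. Since $g_0\le\xi$, the bracket is at most $(\gamma+\xi)z$. Then (9) gives $F_{i+1}(z)\le zF_i(v)$, and so $F_j\le0$.

Suppose $\kappa<0$. We claim that $F_i(z)\le\kappa(1-\delta^i)(z-\xi)$ on $[0,1]$. If this holds for $i$, then $F_i(v)\le\kappa(1-\delta^i)\alpha$, because $v-\xi\ge\alpha$. By (9) and (11),
$$F_{i+1}(z)\le\kappa\big[(1-\alpha-\xi)z+\delta^ig(z)-(1-z)\xi+(1-\delta^i)\alpha z\big]=\kappa(1-\delta^{i+1})(z-\xi).$$
This proves the claim.

Since $x>\xi$, both cases give $F_j(x)\le0$. The tie means that $A_T(x)=\beta^jA_r(\tau^jx)$, and also $Z_T(x)=\beta^jZ_r(\tau^jx)$. Hence
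$$0\ge\beta^jF_j(x)=-(\mu-m)\big[M_T(x)-\beta^jM_r(\tau^jx)\big].\qquad∎$$

To find a suitable $\varepsilon$, we track a discounted running maximum of the slopes:
$$\Lambda_{t_0-1}=\zeta_{t_0-1},\qquad\Lambda_t=\max\{\kappa_t,\beta\delta\Lambda_{t-1}\}.$$
By (8), $\Lambda_{t_0}=\kappa_{t_0}$.

**Lemma 4.** *For $\varepsilon\ge0$ and $t_0\le t\le r$:*

*(a) $W_t(z)-\Lambda_tz$ is nonincreasing on $[0,v]$.*

*(b) $\Lambda_t\le\Gamma/(1-\alpha)$.*

*(c) $\omega_t\le(u-\xi)\Lambda_t$.*

*In particular, (10) holds whenever $\kappa_r=\Lambda_r$.*

*Proof.* Parts (a) and (b) hold at $t_0-1$, where $W=Z$ on $[0,v]$. We continue by induction.

(a) Each of the branches $B_t$ and $\beta W_{t-1}\circ\tau$ has the stated property. At the threshold, $W_t$ jumps by $-(\mu-m)(M_t-\beta N_{t-1}\circ\tau)$, which is nonpositive by $(C_t)$.

(b) By (5) and (a), $\kappa_t\le\beta\Gamma+\beta\alpha\Lambda_{t-1}\le\Gamma/(1-\alpha)$.

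(c) If the policy rests at $(u,t)$, then $\tau u-u=\delta(u-\xi)>0$ and (a) give
$$\omega_t=\beta\big[W_{t-1}(\tau u)-W_{t-1}(u)\big]\le\beta\delta\Lambda_{t-1}(u-\xi).$$
If it pulls, then $\omega_t=u\kappa_t-\Gamma-\varepsilon\le(u-\xi)\kappa_t$, because (b) and $\xi<1-\alpha$ give $\xi\kappa_t\le\Gamma$.

The last assertion combines (a) and (c) at $t=r$. ∎

**Lemma 5 (Choice of price).** *Some $\varepsilon\ge0$ satisfies (9) and (10).*

*Proof.* **Case 1: $\Lambda_r\ge0$ at $\varepsilon=0$.** As a function of $\varepsilon$, $\Lambda_r$ is continuous and bounded above. So we can choose $\varepsilon\ge0$ with
$$\varepsilon=(\gamma+\xi)\Lambda_r .$$
Let $s\in[t_0,r]$ be the largest index with $\kappa_s=\Lambda_s$, and suppose $s<r$. Then $\Lambda_r=(\beta\delta)^{r-s}\Lambda_s$, so $0\le\Lambda_r\le\Lambda_s$. By (7) and Lemma 4(c),
$$\kappa_{s+1}\ge\beta\big[(\alpha+\xi)\Lambda_s-(\gamma+\xi)\Lambda_r\big]\ge\beta\delta\Lambda_s .$$
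Thus $\kappa_{s+1}=\Lambda_{s+1}$, contradicting the choice of $s$. Hence $\kappa_r=\Lambda_r\ge0$, and both (9) and (10) hold.

**Case 2: $\Lambda_r<0$ at $\varepsilon=0$.** We first work at $\varepsilon=0$ and show that $N_t(u)=0$ for all $t<r$.

For $t_0\le t\le r$ we have $\kappa_t\le\Lambda_t<0$, and so $\omega_t\le0$. Then (7) gives $\kappa_{t+1}\ge\kappa_t$. By (8), $\kappa_t\ge\zeta$ throughout this range.

Suppose $t<r$ is the least index with $N_t(u)>0$. Then $t\ge t_0$ and $W_{t-1}(u)=Z_{t-1}(u)$. From $(u,t)$, the first pull comes after $n\le t-1\le T-3$ rests. Its belief satisfies
$$1-\tau^nu\ge\tau^n1-\tau^nu=\delta^n(1-u)\ge\delta^{n+1}.$$
By (6), $W_t(u)\le Z_t(u)-\Gamma\beta^n\delta^{n+1}$. Also $Z_t(u)=\beta Z_{t-1}(\tau u)\le\beta Z_{t-1}(u)$. Using $\gamma\ge\beta\delta^2$, we obtain
$$-\beta\omega_t\ge\Gamma(\beta\delta)^{n+1}\ge\sigma\beta^{n+2}\delta^{n+3}\ge\sigma(\beta\delta)^T=-\zeta .$$
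Now (7) gives $\kappa_{t+1}\ge\zeta-\zeta=0$, a contradiction.

The policy does not depend on $\varepsilon$. So for every $\varepsilon$ and every $t\le r$, we have $\beta W_{t-1}(u)=\beta Z_{t-1}(u)=Z_t(\xi)$. By (6) and $\zeta_t\le\zeta$,
$$W_t(z)\le Z_t(z)\le\beta W_{t-1}(u)+\zeta(z-\xi)\qquad(z\ge u,\ t\le r).\tag{12}$$

Now choose $\varepsilon=-(1-\alpha-\xi)\zeta>0$. If $t_0\le t<r$ and $\kappa_t\ge\zeta$, then (7) and (12) give
$$\kappa_{t+1}\ge\beta\zeta\big[v-(u-\xi)+(1-\alpha-\xi)\big]=\beta\zeta\ge\zeta .$$
With (8), this shows $\kappa_r\ge\zeta$.

Since $M_r$ is nondecreasing in the belief, $\kappa_r$ is nonincreasing in $\varepsilon$, so it is still negative. Thus $\zeta\le\kappa_r<0$. This gives (9), and with (12) it gives (10). ∎

**Theorem 1.** *Let $\beta\in(0,1]$. Every arm is $2$-indexable. For $T\ge3$, an arm is $T$-indexable if $\alpha=\delta$ or if (3) holds. In particular, an arm with $\alpha\ge\delta/(1-\beta\delta)$ is indexable for all lifetimes.*

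*Proof.* Lemma 2(b) gives $(C_0)$, $(C_1)$ and $(C_2)$ for every arm. Condition (3) for $T$ implies (3) for all smaller lifetimes. So Lemmas 2(b), 3 and 5 give $(C_3),\dots,(C_T)$ in turn, and Lemma 2(a) gives indexability.

If $\alpha=\delta$, then $g$ and all the $U_t$ are constant in $x$, so $\Phi_t=c_tg_0-m$. ∎

### 4.3 Non-indexable arms

In this subsection $\beta=1$.

**Example.** Let $P^p_{01}=0.15$, $P^p_{11}=0.95$, $P^a_{01}=0.5$ and $P^a_{11}=1$. Then $\tau x=0.05+0.8x$, $u=0$, $v=0.5$, $g(x)=0.05+0.3x$ and $(c_1,c_2,c_3)=(1,1.8,2.44)$. For $m\in[0.09,0.12]$, equations (1) and (2) give
$$U_1(0)=U_1(0.05)=U_1(0.09)=0,\qquad U_1(0.5)=0.2-m,$$
$$U_2(0)=0,\qquad U_2(0.05)=0.127-1.05m,$$
$$\Phi_3(0)=(0.122-m)-(0.127-1.05m)=(m-0.1)/20 .$$
So at the reachable belief $b=P^a_{11}$, resting is strictly optimal for $m=0.09$ and pulling is strictly optimal for $m=0.12$. By continuity, this persists for $\beta$ slightly below $1$ and for nearby matrices with positive entries.

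By Lemma 1, these arms have optimal forward threshold policies for every subsidy, at every finite horizon and at the discounted infinite horizon. They therefore refute Theorem 2 of [2]. The proof there transfers an infinite horizon threshold policy to the finite-lifetime arm, but the optimal threshold changes with the residual lifetime.

We now construct such arms whenever Theorem 1 does not apply. For $\alpha\ne\delta$, put
$$S_t=\sum_{i=0}^t\alpha^i,\qquad K_t=\gamma\sum_{i=0}^{t-1}\alpha^ic_{t-i}=\gamma\sum_{l=0}^{t-1}\delta^lS_{t-1-l}=\Big|\sum_{i=1}^t(\alpha^i-\delta^i)\Big|.$$

**Lemma 6.** *Let $T\ge3$, $\rho>S_{T-2}/S_{T-3}$ and $h=(\rho K_{T-1}-K_T)/\delta^{T-1}$. Suppose that either $\alpha>\delta$ and $0<h<\delta$, or $\alpha<\delta$ and $0<h<\rho-\delta$. Then some arm with these $\alpha,\delta$ is not $T$-indexable.*

*Proof.* Put $\hat q=\rho-\delta$. Put $\hat u=\hat q+h$ if $\alpha>\delta$, and $\hat u=\hat q-h$ otherwise. In both cases $0<\hat u<\rho$. For small $\eta>0$, the values $q=\eta\hat q$, $u=\eta\hat u$ and $v=u+\alpha$ define an arm that satisfies the natural constraints and has $g_0=\eta h$.

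Let $\hat\tau z=\hat q+\delta z$ and $G_t(z)=hc_t+K_tz$. Since $K_t-\delta K_{t-1}=\gamma S_{t-1}$,
$$G_t(z)-G_{t-1}(\hat\tau z)=\gamma S_{t-1}(z-z_t),\qquad z_t=\frac{\hat qK_{t-1}-h\delta^{t-1}}{\gamma S_{t-1}}.$$
The choice of $h$ makes $z_T=1$. Each ratio $S_{t-1-l}/S_t$ increases with $t$, so $K_t/S_t$ increases, and hence so does $z_t$. Also $\hat\tau^i1\ge\rho>1$ for $i\ge1$. Writing $G=G_T(1)=G_{T-1}(\rho)$, we conclude that
$$G_{T-j}(\hat\tau^j1)<G\quad(2\le j\le T),\qquad G_t(\hat\tau^i\hat u)<G\quad(t+i\le T-1).\tag{13}$$
The second family of inequalities uses $\hat u<\hat\tau1$ and the monotonicity of $G_t(z)$ in both arguments. Choose $\hat m\in(0,G)$ larger than all the left sides in (13), and set $m=\eta\hat m$.

For small $\eta$, Lemma 1(b) shows that pulling $v$ is strictly optimal at every $t\ge1$. Suppose $U_s(u)=0$ for all $s<t$. Then (1) gives $U_{t-1}(v)=\gamma\sum_{i=1}^{t-1}\alpha^ic_{t-i}+O(\eta)$, and so, uniformly for bounded $z$,
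$$A_t(\eta z)=\eta\big(G_t(z)-\hat m\big)+O(\eta^2).\tag{14}$$
By induction using (2) and (13), never pulling is strictly optimal from $(u,t)$ for all $t<T$, and (14) holds for all $t\le T$.

For $z$ near $1$, (13) and (14) show that pulling is strictly optimal at $(\tau(\eta z),T-1)$. Hence
$$\Phi_T(\eta z)=\eta\gamma S_{T-1}(z-1)+O(\eta^2),$$
and there is a tie $x=\eta+O(\eta^2)$. All subsequent decisions are strict, and $N_t(v)=S_{t-1}+O(\eta)$ for $1\le t<T$. Therefore
$$\frac{\partial\Phi_T(x)}{\partial m}=M_{T-1}(\tau x)-M_T(x)=\eta(\rho S_{T-3}-S_{T-2})+O(\eta^2)>0 .$$
So resting is optimal at $m$ but not at slightly larger subsidies. ∎

**Theorem 2 (Exact criterion).** *Let $\beta=1$, $T\ge3$ and $\alpha,\delta\in(0,1)$. All arms with $P^a_{11}-P^a_{01}=\alpha$ and $P^p_{11}-P^p_{01}=\delta$ are $T$-indexable if and only if*
$$\alpha=\delta\qquad\text{or}\qquad\alpha\ge\delta+\delta^2+\dots+\delta^{T-1}.$$
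*They are all indexable for every lifetime if and only if $\alpha=\delta$ or $\alpha\ge\delta/(1-\delta)$.*

*Proof.* Sufficiency is Theorem 1. For necessity we verify the hypotheses of Lemma 6.

Suppose $\delta<\alpha<\sum_{i=1}^{T-1}\delta^i$. The value $h=\delta$ corresponds to $\rho=1+\alpha^T/K_{T-1}$. This exceeds $S_{T-2}/S_{T-3}=1+\alpha^{T-2}/S_{T-3}$, because
$$\alpha^2S_{T-3}-K_{T-1}=\sum_{i=1}^{T-1}\delta^i-\alpha>0 .$$
A slightly smaller $\rho$ therefore satisfies Lemma 6.

Suppose $\alpha<\delta$. It suffices to treat $T=3$, where we need $\rho>1+\alpha$. The number $h$ is an increasing affine function of $\rho$. At $\rho=1+\alpha$, the inequality $\gamma\alpha<\delta^2$ gives
$$h=\gamma(\alpha-\delta^2)/\delta^2<1-\gamma=\rho-\delta .$$
If $\alpha\ge\delta^2$, take $\rho$ slightly above $1+\alpha$. Otherwise $h$ vanishes at a point larger than $1+\alpha$, and we take $\rho$ slightly above that point.

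The last assertion follows by letting $T\to\infty$. ∎

### 4.4 Arms outside the criterion

When the criterion fails, a particular arm may still be indexable. The following conditions apply to both forward and reverse arms.

**Theorem 3.** *Let $\beta\in(0,1]$. An arm is indexable at $(x,t)$ for every $t$ in each of these cases:*

*(i) $x\ge x^*$.*

*(ii) $\tau u\le u$ or $\tau u\ge v$.*

*(iii) $\beta^2(\tau y-y)\le(1-\beta)(1-\beta v)$, where $y=\min\{x,u\}$.*

*Proof.* Case (i) follows from Lemma 1(b), since $A_t(x)$ decreases in $m$. If $\tau u\le u$, then $u\ge x^*$ and Lemma 2(b) excludes all violations. So assume $\tau u>u$.

Take $I=[0,1]$ in case (ii) and $I=[y,1]$ in case (iii). We show by induction that $M_t\ge\beta N_{t-1}\circ\tau$ on all of $I$, which implies $(C_t)$. This is clear for $t=0$.

Assume it up to $t$. For $s\le t$, $N_s$ is then nondecreasing and $\beta N_{s-1}\circ\tau\le N_s\le M_s$ on $I$. In particular, $N_s(u)\ge\beta N_{s-1}(u)$. So $L_s=N_s(v)-N_s(u)$ satisfies $0\le L_s\le1+\beta vL_{s-1}$, which gives $(1-\beta v)L_s\le1$.

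Put $n=N_{t-1}(u)$ and $L=L_{t-1}$, so that $M_t(z)=1+\beta(n+zL)$. It suffices to prove $M_{t+1}(z)\ge\beta M_t(\tau z)$.

In case (ii), $N_t(v)\ge N_t(u)\ge\beta N_{t-1}(\tau u)\ge\beta(n+L)$. Hence $M_{t+1}(z)\ge1+\beta^2(n+L)\ge\beta M_t(\tau z)$.

In case (iii), we first check that $N_t(v)\ge\beta(n+L)$.

* If $v\le x^*$, then $N_t(v)\ge\beta N_{t-1}(\tau v)\ge\beta N_{t-1}(v)$.
* If $v$ is pulled, then $N_t(v)=1+\beta n+\beta vL\ge\beta n+L$.
* Otherwise $A_t(v)\le0$ by Lemma 1(b). No belief in $[0,v]$ is pulled again, so $n=L=0$.

Thus $M_{t+1}(z)\ge1+\beta^2(n+zL)$, and
$$M_{t+1}(z)-\beta M_t(\tau z)\ge1-\beta-\beta^2(\tau z-z)L\ge1-\beta-\beta^2(\tau y-y)L\ge0.\qquad∎$$

**Corollary 1.** *If $\beta\le0.65$, every arm is indexable, for all lifetimes, at every belief that can occur after a pull.*

*Proof.* By (ii), we may assume that $a=\tau u-u$ lies in $(0,\alpha)$. All beliefs after a pull are then at least $u$, so $y=u$ in (iii).

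For a forward arm, $q\le1-\delta$ gives $a\le(1-\delta)(1-u)$. For a reverse arm, $q<u$ gives $a\le\alpha u$. In both cases $a\le(1-\alpha)(1-u)$. With $w=1-v$, it follows that
$$a\le\min\{1/2,\ (1+w)^2/4\}.$$

Condition (iii) reads $a\le\lambda(\lambda+w)$, where $\lambda=(1-\beta)/\beta\ge7/13$. For $w\ge0.4$, the right side exceeds $1/2$. For $w\le0.4$, it exceeds the convex function $(1+w)^2/4$, because it does so at $w=0$ and $w=0.4$. ∎

### 4.5 Index decay without indexability

Let $m_t$ be the least subsidy at which $b$ is a tie at residual lifetime $t$. Then $m_0=0$ and $m_1=\beta\Delta b$. Theorem 3 of [2] gives $m_t>m_1$ for $t>1$ under the assumption of indexability. Since that assumption can fail, we give a stronger bound that avoids it.

**Theorem 4 (Index decay).** *Let $d=\beta\min\{\alpha,\delta\}$. For every arm, belief and $t\ge1$,*
$$m_t\ge m_1(1+d+\dots+d^{t-1}),$$
*with equality if $\alpha=\delta$.*

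*Proof.* Suppose all chord slopes of $V_{m,t-1}$ are at least $D\ge0$. Then those of $V^p_{m,t}$ are at least $1+\beta\delta D$, and those of $V^a_{m,t}$ are at least $1+\beta\alpha D$. By induction, all chord slopes of $V_{m,t-1}$ are at least $\sum_{i<t}d^i$.

A pull raises the mean of the next belief by $\Delta b$. Jensen's inequality therefore gives
$$\Phi_t(b)\ge-m+\beta\Delta b\sum_{i<t}d^i,$$
which proves the bound. If $\alpha=\delta$, then $\Phi_t=c_tg_0-m$, which gives equality. ∎

## 5 Conclusion

Threshold optimality holds for every streaming arm and does not imply indexability. Under total reward, Theorem 2 identifies exactly which pairs of eigenvalues guarantee a Whittle index up to each lifetime. The criterion is exact for the class of arms sharing those eigenvalues. For individual arms and for $\beta<1$ our conditions are only sufficient, and we do not claim that $0.65$ is the best constant in Corollary 1.
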